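\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\title{No Law of Large Numbers Required: \\
A Short Proof of Consistency for Neural Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Different weight vectors can define the same neural classifier, so a fitted
network can only be expected to approach a set of true parameters. Majumdar,
Deo, Saha and Ghosh recently showed that likelihood maximizers do so almost
surely. Their proof cites a uniform law of large numbers and a stability theorem
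for stochastic programs, while the classical proof, due to Wald, rests on
Kolmogorov's strong law. We prove the full theorem with none of these tools. A
random series with geometric expectation bounds the number of times the
maximizers visit a ball. Shrinking the ball to a cluster point shows that the
square root of the likelihood ratio there has mean at least one. Its second
moment is exactly one, so it is constant. The argument pares down the
square-root method of Ibragimov and Has'minskii, and it locates the cluster
points without using compactness or a moment condition.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Neural classifiers are usually fitted by maximum likelihood, but their weights
are not identifiable. Relabeling the units of a hidden layer, for example,
changes the weights and leaves every prediction intact. The natural target of
estimation is therefore the set $\Theta_0$ of all weights that reproduce the
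true class probabilities. The main theorem of
\citet[Theorem~1]{majumdar2026} says that this target is reached. For a
continuous, dominated log-likelihood on a compact parameter space, almost surely
all cluster points of the empirical maximizers lie in $\Theta_0$, and the
population log-likelihood of the maximizers tends to its optimal value.

The usual proofs first show that the empirical objective approximates the
population objective, either uniformly or from one side. They then transfer the
approximation to the maximizers, and finally identify the population maximizers
with $\Theta_0$. The conclusion, however, says nothing about the limit of the
empirical objective. This suggests a question:

\begin{quote}
\emph{Can the maximizers be located without proving that any sample average
converges?}
\end{quote}

They can. All we need to know about a maximizer is that its likelihood is at
least that of the truth. The rest is a geometric series, dominated convergence,
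and the expansion of a square.

\subsection{Contributions}

The contribution is a simpler proof of a known theorem.

\begin{enumerate}[leftmargin=*,nolistsep]
\item We prove every assertion of \citep[Theorem~1]{majumdar2026} from first
principles (Theorem~\ref{thm:consistency}). The proof uses no law of large
numbers, argmax theorem, information inequality, or modulus of continuity.

\item The proof shows what each hypothesis is for. Compactness only supplies
cluster points, and the envelope only makes the population objective continuous.
For standard architectures on a compact parameter set, continuous activations
therefore suffice for convergence to $\Theta_0$ (Lemma~\ref{lem:networks}).
\end{enumerate}

\subsection{Related Work}
\label{sec:literature}

\citet{wald1949} proved consistency by taking the supremum of the likelihood
over small balls and applying the strong law to its logarithm.
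\citet{redner1981} extended this to non-identifiable families. Short modern
accounts are given by \citet[Theorem~5.14]{vaart1998} and
\citet[Section~2.1]{chen2017}. Proofs by epi- or hypo-convergence
\citep{geyer1994,hess1996} also use a strong law, and the proof in
\citep{majumdar2026} uses the uniform strong law from \citet{shapiro2021}. We
take the local suprema from Wald. Fixing a countable base in advance, so that one
null set serves all cluster points, is a device from the hypo-convergence
literature; see \citet{geyer1994}.

The closest earlier argument is that of \citet[Chapter~I, Section~4]{ih1981},
for identifiable families. They bound the expected supremum, over a small ball,
of the square root of the likelihood ratio, and show that it decays
exponentially. The idea that this square root can replace the strong law is thus
not ours. Our proof removes the quantitative estimates from their method and
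argues directly at a cluster point. Section~\ref{sec:discussion} compares the
proofs step by step. Square roots of densities also underlie the Hellinger
consistency theory of \citet{geer1993}, which relies on empirical processes.

\section{Statistical Consistency without Sample Averages}
\label{sec:methodology}

Let $Z=(X,Y)$ consist of an input $X\in\mathcal X\subset\R^k$ with law $P$ and a
label $Y\in\{0,1\}$, and put $p_0(x)=\Pr(Y=1\mid X=x)$. Each
$\theta\in\Theta\subset\R^m$ determines a measurable score
$g_\theta:\mathcal X\to\R$, and with it the probabilities
\[
  p_\theta(x)=\frac{e^{g_\theta(x)}}{1+e^{g_\theta(x)}},\qquad
  f_\theta(x,1)=p_\theta(x),\qquad f_\theta(x,0)=1-p_\theta(x).
\]
Define $f_0$ from $p_0$ in the same way. The log-likelihood of $z=(x,y)$ is
\[
  u(\theta,z)=\log f_\theta(z)=y\,g_\theta(x)-\log\bigl(1+e^{g_\theta(x)}\bigr).
\]
Given observations $Z_1,Z_2,\ldots$, write
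\[
  \Psi_n(\theta)=\frac1n\sum_{i=1}^n u(\theta,Z_i),\qquad
  \Psi(\theta)=\E\,u(\theta,Z),\qquad
  \Theta_n=\operatorname*{arg\,max}_{\theta\in\Theta}\Psi_n(\theta).
\]
As in \citep{majumdar2026}, the model contains the truth. That is, the set
\[
  \Theta_0=\{\theta\in\Theta:\ p_\theta(x)=p_0(x)\text{ for $P$-almost every }x\}
\]
is non-empty. Let $v^\star=\E\log f_0(Z)$ be the common value of $\Psi$ on
$\Theta_0$.\footnote{In \citep{majumdar2026} the condition defining $\Theta_0$
is printed as $g_\theta(x)=p_0(x)$ for all $x$, and $v^\star$ is printed as an
$\arg\min$. The accompanying text identifies $\Theta_0$ with the maximizers of
$\Psi$, and $v^\star$ with the value there. Our definitions give exactly these
objects; see \eqref{eqn:argmax}.} The set $\limsup_n\Theta_n$ consists of the
limits in $\Theta$ of subsequences $\theta_{n_j}\in\Theta_{n_j}$. Every
neighborhood of such a limit meets $\Theta_n$ for infinitely many $n$.

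\subsection{Convergence of the Maximizers}
\label{subsec:conv}

We work under the three assumptions of \citep{majumdar2026}.

\begin{assumption}\label{assume:iid}
The observations $Z_1,Z_2,\ldots$ are independent copies of $Z$.
\end{assumption}

\begin{assumption}\label{assume:cont}
For almost every $z=(x,y)$, the map $\theta\mapsto u(\theta,z)$, or equivalently
$\theta\mapsto g_\theta(x)$, is continuous.
\end{assumption}

\begin{assumption}\label{assume:env}
There is a function $G$ with $\E\,G(Z)<\infty$ and $|u(\theta,z)|\le G(z)$ for
every $\theta\in\Theta$.
\end{assumption}

After deleting a null set from $\mathcal X$, we may suppose that continuity
holds for every $z$ and, since $\Theta_0\neq\emptyset$, that $f_0>0$ everywhere.
Each supremum over $\theta$ below then equals a supremum over a countable dense
subset, and so is measurable.

\begin{theorem}\label{thm:consistency}
Under Assumptions~\ref{assume:iid} and~\ref{assume:cont}, the following hold on
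a single event of probability one.
\begin{enumerate}[label=\textup{(\alph*)},nolistsep]
\item $\limsup_{n\to\infty}\Theta_n\subseteq\Theta_0$.
\item If $\Theta$ is compact, every selection $\theta_n\in\Theta_n$ satisfies
$\operatorname{dist}(\theta_n,\Theta_0)\to0$. In particular,
$\theta_n\to\theta_0$ when $\Theta_0=\{\theta_0\}$. If
Assumption~\ref{assume:env} also holds, then $\Psi(\theta_n)\to v^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $r_\theta=\sqrt{f_\theta/f_0}$, and abbreviate $\E\,h(Z)$ to $\E h$.
Since $f_\theta,f_0\le1$, we have $r_\theta\le1/f_0$. Conditioning on $X$ and
summing over the two labels gives
\begin{equation}\label{eqn:moments}
  \E\,r_\theta^2=1,\qquad \E(1/f_0)=2.
\end{equation}
Let $\mathcal B$ be the countable family of non-empty sets $\Theta\cap B$, where
$B$ is an open ball with rational center and radius. For $U\in\mathcal B$, put
$R_U=\sup_{\theta\in U}r_\theta$.

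The likelihood of a maximizer is at least that of a point of $\Theta_0$. Hence
$\prod_{i\le n}R_U(Z_i)\ge1$ whenever $\Theta_n$ meets $U$, and so
\begin{equation}\label{eqn:visits}
  \#\{n:\Theta_n\cap U\ne\emptyset\}\;\le\;\sum_{n\ge1}\prod_{i=1}^nR_U(Z_i).
\end{equation}
By independence, the right side has expectation $\sum_{n\ge1}(\E R_U)^n$, so it
is almost surely finite if $\E R_U<1$. As $\mathcal B$ is countable, there is an
event of probability one on which every $U\in\mathcal B$ that meets $\Theta_n$
infinitely often has $\E R_U\ge1$.

Fix an outcome in this event and a point $\theta\in\limsup_n\Theta_n$. Then
$\E R_U\ge1$ for every $U\in\mathcal B$ containing $\theta$. Along a sequence of
such sets with diameters tending to zero, $R_U\to r_\theta$ by continuity, and
$R_U\le1/f_0$. Dominated convergence gives $\E\,r_\theta\ge1$. By
\eqref{eqn:moments},
\begin{equation}\label{eqn:square}
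  \E(r_\theta-1)^2=2-2\,\E\,r_\theta,
\end{equation}
which is therefore at most zero. Thus $f_\theta(Z)=f_0(Z)$ almost surely, that
is, $\theta\in\Theta_0$.

(b) By compactness and (a), every subsequence of $(\theta_n)$ has a further
subsequence converging to a point of $\Theta_0$. Hence $F(\theta_n)\to c$ for
any continuous function $F$ that equals a constant $c$ on $\Theta_0$. Take
$F=\operatorname{dist}(\cdot,\Theta_0)$. Under Assumption~\ref{assume:env}, take
also $F=\Psi$, which is continuous by dominated convergence.
\end{proof}

The proof never uses the fact that $\Theta_0$ is the set of maximizers of
$\Psi$. That fact follows from the identity \eqref{eqn:square}, which holds for
every $\theta$, and from $\log t\le t-1$:
\begin{equation}\label{eqn:argmax}
  \Psi(\theta)-v^\star=2\,\E\log r_\theta\le-\E(r_\theta-1)^2<0
  \qquad\text{for }\theta\notin\Theta_0.
\end{equation}

\subsection{Consequences for Network Architectures}
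\label{sec:architectures}

To apply their theorem, \citet[Lemma~1]{majumdar2026} construct an envelope for
each architecture, assuming $\E\|X\|<\infty$ and activations of at most linear
growth. For convergence to $\Theta_0$, this step can be omitted.

\begin{lemma}\label{lem:networks}
Let $g_\theta$ be a multi-layer perceptron, a convolutional network, or a
Transformer encoder, with continuous activations and a positive variance offset
in each normalization layer. Then Assumption~\ref{assume:cont} holds.
Consequently, under Assumption~\ref{assume:iid} and for compact $\Theta$, almost
surely $\operatorname{dist}(\theta_n,\Theta_0)\to0$ for every selection
$\theta_n\in\Theta_n$, whatever the input law $P$.
\end{lemma}

\begin{proof}
For fixed $x$, the score is computed from $\theta$ by finitely many sums,
products, activations, poolings, softmax maps and normalizations. Each is
jointly continuous in its arguments. Now apply
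Theorem~\ref{thm:consistency}(b).
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Relation to proofs by the strong law.}
The proof in \citep{majumdar2026} is brief because it cites uniform convergence
and stability of maximizers. Wald's argument avoids both, and
Appendix~\ref{app:wald} gives the shortest form of it that we know. Even that
form calls on Kolmogorov's strong law for variables with only a first moment, a
deeper result than anything used in Section~\ref{subsec:conv}. It then needs the
information inequality, with its equality case, to identify the limit set with
$\Theta_0$. In our proof, the count \eqref{eqn:visits} replaces the strong law
and the identity \eqref{eqn:square} replaces the information inequality.

\paragraph{Relation to the square-root method.}
The argument of \citep{ih1981} needs a uniform lower bound on the Hellinger
distance away from the true parameter, and an $L^2$ modulus of continuity for
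the root density. It splits each local supremum into a central value and an
oscillation, bounds the latter by the Cauchy--Schwarz inequality, chooses the
radius so that separation outweighs oscillation, and sums over a finite cover.
To use it here, one would first restate the separation condition relative to
$\Theta_0$ and then verify both hypotheses. Our proof has none of these steps.
Working at one cluster point makes uniform separation unnecessary. With finitely
many labels, the single integrable function $1/f_0$ dominates every local
supremum, so no oscillation has to be estimated.

\paragraph{Scope of the argument.}
For a softmax classifier with $J$ classes, the only change to the proof is that
$\E(1/f_0)=J$ in \eqref{eqn:moments}. Exact maximization is not needed either:
$\Theta_n$ may be replaced by the set of all parameters whose likelihood is at
least that of the truth. Finally, apart from measurability, continuity is used
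at one point $\theta$ at a time. The null set in Assumption~\ref{assume:cont}
may therefore depend on $\theta$, provided that $\Theta$ and
$(\theta,x)\mapsto g_\theta(x)$ are Borel. In that case $\{R_U>t\}$ is the
projection of a Borel set, and so is measurable for the completed law of $Z$.

\paragraph{Limitations.}
Like \citep[Theorem~1]{majumdar2026}, Theorem~\ref{thm:consistency} concerns the
log-likelihood of a model that contains the truth, and our simplification
depends on this. For a misspecified model, or for another criterion such as the
negative of an $S$-divergence loss, the target is the maximizer set of the
corresponding population objective. Appendix~\ref{app:wald} covers that case by
Wald's method, and we claim no simplification there.

\appendix

\section{Wald's Argument for General Criteria}
\label{app:wald}

This appendix is not used in the proof of Theorem~\ref{thm:consistency}. It
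relies on Kolmogorov's strong law: the averages of i.i.d.\ integrable real
random variables converge almost surely to their mean.

\begin{theorem}\label{thm:wald}
Let $\Theta$ be compact and let Assumption~\ref{assume:iid} hold. Let
$u(\theta,z)$ be any real function that is measurable in $z$, is continuous in
$\theta$ for almost every $z$, and satisfies Assumption~\ref{assume:env}. Then
all conclusions of Theorem~\ref{thm:consistency} hold with
$\operatorname{arg\,max}_\Theta\Psi$ in place of $\Theta_0$ and
$\max_\Theta\Psi$ in place of $v^\star$.
\end{theorem}

\begin{proof}
By dominated convergence $\Psi$ is continuous, so it has a maximizer
$\theta^\star$. For $U\in\mathcal B$ put
$u_U=\sup_{\theta\in U}u(\theta,\cdot)$, so that $|u_U|\le G$. Fix an outcome at
which the strong law holds for $u(\theta^\star,\cdot)$ and for each of the
countably many $u_U$. If $\theta\in\limsup_n\Theta_n$ and
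$\theta\in U\in\mathcal B$, then
\[
  \Psi_n(\theta^\star)\le\frac1n\sum_{i=1}^n u_U(Z_i)
\]
for infinitely many $n$, and hence $\Psi(\theta^\star)\le\E\,u_U$. Shrinking $U$
to $\theta$ gives $\Psi(\theta^\star)\le\Psi(\theta)$ by dominated convergence.
This proves (a), and (b) follows as in Theorem~\ref{thm:consistency}.
\end{proof}

\end{document}
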